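# Regret Testing Can Be Much Slower Than Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A *regret tester* keeps his mixed strategy until sampled payoffs show it to be inferior, and then draws another at random. The rule is usually regarded as a decentralized exhaustive search, whose duration with $n$ players and $m$ actions each would be exponential in $mn$. For all large $n$, all $m\ge3$ and all small $\epsilon$, we construct a game in which randomly initialized regret testers need $(1/\epsilon)^{\Omega(mn^2)}$ rounds of testing before an $\epsilon$-equilibrium becomes likely. If the tests are shorter than a threshold proportional to $n^2$, it never becomes likely. We assume common parameters, with a tolerance that is at most $\epsilon$ but not exponentially small in $mn$, rare experiments, a fine strategy grid, and tests long enough to be informative. For $\epsilon\le 1/n$ and suitable parameters, an upper bound on the first passage time, valid in every game, shows that the exponent has the right order.

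## 1 The speed of payoff-based learning

In this paper we ask how long the regret testing rule of Foster and Young (2004, 2006) takes when there are many players. Foster and Young proved that two regret testers, each seeing only his own payoffs, eventually play an approximate Nash equilibrium most of the time. We show that any extension of their theorem to $n$ players must allow a waiting time whose logarithm is quadratic in $n$.

Earlier work bears on this question in three ways: through upper bounds for variants of the rule, through lower bounds for all uncoupled rules, and through the study of the paths that such rules can follow.

Germano and Lugosi (2007) added occasional spontaneous revisions to regret testing and proved convergence in generic $n$-person games. For a fixed game, their waiting time is a power of $1/\epsilon$. Talebi (2013) describes the exponent as proportional to the total number of actions. This is what an exhaustive search would give, and rules of this family are commonly described in those terms (Babichenko and Rubinstein, 2017).

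On the negative side, every uncoupled rule needs $2^{\Omega(n)}$ periods in some games. Hart and Mansour (2010) proved this for exact equilibrium, and Babichenko and Rubinstein (2017) for $\epsilon$-equilibrium with constant $\epsilon$. To our knowledge this is the best lower bound in $n$ available for regret testing. It rests on communication complexity, which cannot yield more than the size of the payoff table. Larger bounds are known for other rules. For example, fictitious play can take doubly exponential time to reach exponentially small precision (Anagnostides, Panageas, Patris and Sandholm, 2026). That argument exploits an ever-growing memory, which regret testers do not have.

Finally, Foster and Young's proof contains a detour. When only one player is dissatisfied, he first moves so as to dissatisfy the other, and then both jump to equilibrium. This is why their bounds involve the cube of the number of strategies on the grid, rather than the square. Yongacoglu, Arslan, Pavel and Yüksel (2024) showed that, with zero tolerance, a similar detour of at most $n$ steps exists in every $n$-person game.

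Our result is that the cost of such detours is real. Reaching equilibrium can require order $n$ stages, each needing luck on the part of order $n$ players, and the costs of the stages multiply. With three actions and a small constant $\epsilon$, the waiting time is $2^{\Omega(n^2)}$. This exceeds every polynomial in the size of the payoff table.

## 2 Regret testing with many players

There are $n$ players, each with $m$ actions and payoffs $u_i\in[0,1]$. In Foster and Young's terminology, a *hat* is a mixed strategy whose probabilities are multiples of $1/h$. Each player has $H=\binom{h+m-1}{m-1}$ hats. Time is divided into *days* of $s$ periods. All players follow the steps below, with independent randomizations.

**Step 1.** In each period a player *experiments* with probability $\lambda$, choosing an action uniformly. Otherwise he draws an action from his current hat.

**Step 2.** At the end of the day he computes his average payoff $\hat\alpha$ over the periods without experiments. For each action $j$, he also computes his average payoff $\hat\alpha_j$ over his experiments with $j$.

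**Step 3.** If $\hat\alpha_j-\hat\alpha>\tau$ for some $j$, he *rejects* his hat and draws tomorrow's uniformly from all $H$ hats. Otherwise he *accepts* it and keeps it. Any fixed convention may be used when an average is undefined.

The *state* is the profile $x$ of hats. Player $i$'s behavior is $\tilde x_i=(1-\lambda)x_i+\lambda\mathbf 1/m$. The hat and the behavior differ by at most $\lambda$ on every set of actions. The *regret* of $i$'s hat is
$$r_i(x)=\max_j u_i(j,\tilde x_{-i})-u_i(x_i,\tilde x_{-i}).$$
Given $\epsilon$, an *equilibrium day* is a day on which $\tilde x$ is an $\epsilon$-equilibrium, meaning that no unilateral deviation gains more than $\epsilon$.

We measure the length of a day by
$$\nu=\lambda\tau^2s/m .$$
Thus each action is sampled about $\nu/\tau^2$ times a day.

## 3 The main result

**Theorem 1.** *There are absolute constants $c,\epsilon_0>0$ and $n_0$ such that, for all $n\ge n_0$, $m\ge3$ and $0<\epsilon\le\epsilon_0$, some game $G$ with $n$ players and $m$ actions each has the following property. Suppose that the initial hats are independent and uniform, and that*
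$$\epsilon^{cmn}\le\tau\le\epsilon,\qquad 0<\lambda\le\tau,\qquad h\ge m/\epsilon,\qquad \nu\ge100\log(mn/\tau).\tag{1}$$
*Put*
$$T=(1/\epsilon)^{cmn^2},\qquad s^*=\frac{c\,m^2n^2\log(1/\epsilon)}{\lambda\tau^2}.$$

1. *If $s\ge s^*$, then with probability at least $1-\epsilon$ no day $t\le T$ is an equilibrium day.*
2. *If $s\le s^*$, then every day, however late, is an equilibrium day with probability at most $\epsilon$.*

**Corollary 1.** *Under the hypotheses of Theorem 1, each day $t\le T$ is an equilibrium day with probability at most $\epsilon$. Moreover, equilibrium can hold in the long run with probability $1-\epsilon$ only if $s>s^*$.*

**Remark 1.** The game depends on $n$, $m$ and $\epsilon$, but not on the learning parameters. For fixed $m$ and small $\epsilon$, condition (1) admits Foster and Young's choices, in which $\tau$, $\lambda$ and $1/h$ are of order $\epsilon^2$. The constants are far from optimized, and the theorem says nothing about games with few players.

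**Remark 2.** Section 4 shows that the exponent $mn^2$ has the right order. Section 5 shows that, when $m$ is a large constant, other fixed search distributions of full support do not remove the factor $n^2$, provided no hat is extremely unlikely. We make no claim about searches guided by observed payoffs, or about Germano and Lugosi's variant.

### 3.1 Proof sketch

At least half of the players are *painters*. They choose among red, white, and some strictly dominated actions that we call *blunders*. Red is a bad choice when a neighbor blunders. A random hat almost always contains blunders, so a painter who is searching for red dislodges his red neighbors, who then dislodge theirs. On an expanding graph, an attempt to turn nearly everyone red has exponentially small probability of succeeding before there is an outbreak of blunders.

Almost all the other players form a chain of *stations*. An odd station is induced to open only when its predecessor is open and the painters are not red. An even station is induced to open only when its predecessor is open and the painters are red. The painters, in turn, prefer the color needed by the next station. As a result, every approximate equilibrium has the last station open.

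An outbreak of blunders makes the open stations search again, and they may then close. An opened station therefore survives only about $\tau^{-2}$ attempts by the painters. This is far too few to make success likely, so each even station opens exponentially less often than the one two places before it. There are order $n$ stations, which gives the exponent $n^2$.

Two *gamblers*, who play matching pennies, complete the game. When days are short, their sampling errors destroy an equilibrium long before it can be rebuilt.

### 3.2 The game

Fix the constants
$$\beta=1/6000,\quad d=2/\beta^2,\quad M=d+10^4,\quad \kappa=1/(400M),\quad c=\beta/10^6,$$
and put
$$\zeta=\epsilon^{1/8},\qquad\delta=\zeta^2,\qquad\gamma=\delta^2 .$$
We take $n_0$ large. We take $\epsilon_0$ so small that each term of the sequence $1,\zeta,\delta,\gamma,\epsilon$ exceeds the next by any absolute factor needed below.

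Let $J=\lfloor n/8\rfloor$ and $L=2J-1$. There are two gamblers, $L$ stations of two players each, and $b=n-4J\ge n/2$ painters.

Each painter *watches* at most $d$ other painters, in such a way that the following holds.

**(E)** If $U,V$ are disjoint sets of at least $\beta b$ painters each, then some member of $V$ watches some member of $U$.

The usual random construction of expanders (see Hoory, Linial and Wigderson, 2006) provides this. Let each painter pick $d$ painters independently and uniformly, discarding himself. A given pair $U,V$ violates (E) with probability at most $(1-\beta)^{d\beta b}\le e^{-2b}$, and there are at most $3^b$ pairs. In addition, every painter watches both gamblers.

**Gamblers.** A gambler's actions are heads, tails and $m-2$ blunders. A blunder pays $0$. Heads and tails pay $1$ if the other gambler blunders. If neither blunders, they play matching pennies with payoffs $0$ and $1$.

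For all other players we specify *raw payoffs* in $[-M,M]$. The actual payoff is $1/2$ plus $\kappa$ times the raw payoff, so it lies in an interval of length $1/200$.

**Stations.** Station $k$ consists of a *guard* and a *runner*. Each has one action *go* and $m-1$ copies of an action *wait*, whose raw payoff is $0$. Let $Y_k$ and $Z_k$ be the indicators that guard $k$ and runner $k$ go, and set $Z_0=1$. Let $F$ and $B$ be the fractions of painters who play red and who blunder. Define the color mismatch by $X_k=F$ for odd $k$ and $X_k=1-F$ for even $k$. The raw payoffs from going are
$$\text{guard }k:\quad \delta-X_k+3Z_k-10(1-Z_{k-1})-6000B,\tag{2}$$
$$\text{runner }k:\quad 2Y_k-1-6000B.\tag{3}$$

**Painters.** Let $\ell$ be the least maximizer of $\sum_{i\le j}(2Z_i-1)$ over $0\le j\le L$. This is a noise-resistant count of the initial runners who go. A painter's raw payoff is $0$ from white and $-1$ from each of his $m-2$ blunders. From red it is
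$$(-1)^{\ell+1}\delta-\#\{\text{players he watches who blunder}\}.\tag{4}$$

**Lemma 1.** *In every $\epsilon$-equilibrium of $G$, runner $L$ goes with probability at least $1-\gamma$, and every painter plays red with probability at least $1-2\gamma$.*

**Proof.** For a player other than a gambler, consider the actions whose expected raw payoff is at least $\delta/10$ below the best. Their total probability is at most $10\epsilon/(\kappa\delta)\le\gamma$. We use this repeatedly. In particular, each painter blunders with probability at most $\gamma$. So does each gambler, since heads or tails earns him at least $1/2$.

Write $y_j=EY_j$ and $z_j=EZ_j$. Let $k$ be the least index with $z_k<1-\gamma$, or $k=L+1$ if there is none.

Suppose $k\le L$. Then the expectation of (3) is below $\delta/10$, which forces $y_k<1-\gamma$. So the expectation of (2) is also below $\delta/10$. Since $z_{k-1}\ge1-\gamma$ and $EB\le\gamma$, we obtain
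$$EX_k>3z_k+\delta/2.\tag{5}$$
Hence $z_k<1/3$. Whenever $z_j<1/3$ and $j<L$, guard $j+1$ expects at most $\delta+3-20/3<-1$ from going. Then $y_{j+1}\le\gamma$, and (3) gives $z_{j+1}\le\gamma$. Thus $z_j\le\gamma$ for all $j>k$.

Now allow $k=L+1$ as well. We have $\ell=k-1$ whenever the following hold, ignoring conditions on runners who do not exist:

- runner $k$ waits;
- for every $r\ge1$, a strict majority of the $r$ runners just below $k$ go;
- for every $r\ge1$, a strict majority of the $r$ runners just above $k$ wait.

Each majority condition fails with probability at most $2^r\gamma^{r/2}=(2\delta)^r$. So $P(\ell=k-1)\ge2/3-5\delta\ge0.6$.

By (4), the expected raw payoff of red is therefore at least $\delta/5-(d+2)\gamma\ge\delta/10$ if $k$ is even, and at most $-\delta/5$ if $k$ is odd. Every painter plays red with probability at least $1-2\gamma$ in the first case, and at most $\gamma$ in the second. If $k\le L$, this gives $EX_k\le2\gamma$, contradicting (5). Hence $k=L+1$, which is even. □

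### 3.3 Sampling errors

Say that a player *errs* if he accepts when $r_i(x)\ge2\tau$, or rejects when $r_i(x)\le\tau/2$.

**Lemma 2.** *Suppose $\lambda\le1/2$ and a player's payoffs lie in an interval of length $w\ge\tau$. In every state he errs with probability at most $3m\,e^{-\nu/(16w^2)}$.*

**Proof.** He does not err if all $m+1$ averages are defined and lie within $\tau/4$ of their means. Condition on the times and actions of his experiments. By Hoeffding's inequality (1963), an average of $N$ terms fails this requirement with probability at most $2e^{-uN}$, where $u=\tau^2/(8w^2)\le1$. The bound also covers $N=0$. Each $N$ is binomial with mean at least $\lambda s/m$, so $Ee^{-uN}\le e^{-u\lambda s/(2m)}$. Now sum over the averages. □

Taking $w=1/200$ and using (1), the probability that some painter, guard or runner errs on a given day is at most
$$3mn\,e^{-2500\nu}\le\eta:=e^{-2000\nu}.\tag{6}$$
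The gamblers are much less steady.

**Lemma 3.** *Under (1), in every state, some gambler rejects with probability at least $e^{-130\nu}$.*

**Proof.** The gamblers' payoffs sum to at most $1$. So the hat of one of them earns at most $1/2+\lambda\le1/2+\tau$ against the other's behavior. This gambler has an action $j$ that pays $1$ with probability at least $1/2$. Let $N$ be the number of his experiments with $j$.

By Chebyshev's inequality, with probability at least $1/2$ we have $\nu/(2\tau^2)\le N\le2\nu/\tau^2$ and he has at least $s/2$ periods without experiments. Condition on any such pattern of experiments. Then $\hat\alpha$ and $\hat\alpha_j$ are independent, and Chebyshev's inequality gives $P(\hat\alpha<1/2+2\tau)\ge1/2$.

Let $k=\lceil N(1/2+3\tau)\rceil$, so that $k/N\le1/2+4\tau$. We use the standard estimate
$$2^{-N}\binom Nk\ge\frac{e^{-N D(k/N\,\|\,1/2)}}{N+1},$$
where $D$ is relative entropy (Cover and Thomas, 2006, Theorem 11.1.4). Since $D(a\|1/2)\le4(a-1/2)^2$, it gives
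$$P(\hat\alpha_j\ge1/2+3\tau)\ge\frac{e^{-64N\tau^2}}{N+1}.$$
So he rejects with probability at least $\frac14(2\nu/\tau^2+1)^{-1}e^{-128\nu}\ge e^{-130\nu}$. □

The *corrected process* is obtained by reversing every erroneous decision of a painter, guard or runner. By (6), it can be coupled with the true process so that the two agree for $K$ days with probability at least $1-K\eta$. Lemmas 4–6 concern the corrected process. They assume nothing about decisions taken when the regret lies strictly between $\tau/2$ and $2\tau$.

As in Moser and Tardos (2010), we imagine that each player has an infinite stack of independent random hats, which he uses in order. Let $\mathcal F_t$ be the history through the decisions of day $t$, excluding the hats drawn as a result. Given the history at any stopping time, the unused hats are independent and have their original distribution. The pairs (state, set of rejecting players) form a finite Markov chain.

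### 3.4 Why the painters rarely turn red

Call the hat of a painter or gambler *dirty* if it gives the blunders total weight more than $\zeta$. Call a painter's hat *red* if it gives red weight at least $1-\zeta$. A dirty hat is not red. Call the hat of a guard or runner *asleep* if it gives go weight at most $\tau$. We apply the same words to the players holding these hats.

We need three facts about a newly drawn hat.

**(H1)** For a painter or gambler, it fails to be dirty with probability at most $q:=(4\zeta)^{m-2}$.

**(H2)** For a painter, its expected weight on blunders is at least $1/3$.

**(H3)** For a guard or runner, it is asleep with probability at least $p:=\tau/2$.

For (H1), at most $(h+1)\binom{\lfloor\zeta h\rfloor+m-2}{m-2}$ hats are not dirty, and $H=\frac{h+1}{m-1}\binom{h+m-1}{m-2}$. The ratio is at most $(m-1)(\zeta+m/h)^{m-2}\le q$. Fact (H2) follows by symmetry among the actions. For (H3), the weight on go has nonincreasing probabilities on $\{0,1/h,\dots,1\}$. It is therefore at most $\tau$ with probability at least $(\lfloor\tau h\rfloor+1)/(h+1)\ge\tau/2$.

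By (H1), the probability that at least $\beta b$ painters have a next hat that is not dirty is at most
$$\rho:=2^bq^{\beta b}.\tag{7}$$

The following observation drives the argument.

**(F)** A red painter who watches a dirty player rejects.

Indeed, his expected raw payoff from red is at most $\delta-(1-\lambda)\zeta\le-\zeta/2$. His regret is thus at least $\kappa(1-\zeta)\zeta/2\ge2\tau$.

We call a day

- *red* if at most $\beta b$ painters are not red;
- *pale* if at least $5\beta b$ painters are not red;
- *black* if the painters' hats give the blunders average weight at least $1/60$.

A red day is not pale. A black day is pale, because $1/60-\zeta\ge5\beta$.

**Lemma 4.** *Let $t$ be a stopping time that falls on a pale day. Given $\mathcal F_t$, the probability that a red day occurs after $t$ and before the next black day is at most $10\rho$.*

**Proof.** Call a day *busy* if at least $b/10$ painters reject. Let $v\ge t$ be the first busy day, possibly infinite. We first show that
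$$P(\text{some day in }[t,v]\text{ is red}\mid\mathcal F_t)\le\rho.\tag{8}$$

Let $\sigma\ge t$ be the first day with at least $0.7b$ red painters. We need only consider histories in which $\sigma$ is finite and $\sigma\le v$. Then day $\sigma$ is pale. Either $\sigma=t$, or day $\sigma-1$ was not busy and so fewer than $0.8b$ painters are red on day $\sigma$.

Condition on $\mathcal F_\sigma$. Let $R$ be the set of red painters on day $\sigma$, and let $\Lambda$ be the set of painters whose next hat is not dirty. By (7), it suffices to show that no day in $[\sigma,v]$ is red when $|\Lambda|<\beta b$.

Let $D_u$ be the set of painters who reject on at least one of the days $\sigma,\dots,u$, with $D_{\sigma-1}=\emptyset$. If $|D_u|<2\beta b$ for all $u$, then more than $3\beta b$ painters never become red, and we are done. Otherwise let $u$ be the first day with $|D_u|\ge2\beta b$.

On days $\sigma,\dots,u+1$, every red painter belongs to $R\cup D_{u-1}\cup\Lambda$. This set has fewer than $(1-2\beta)b$ members, so none of these days is red. It remains to show that $v\le u+1$.

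Put $U=D_u\setminus\Lambda$ and $V=R\setminus D_{u+1}$. These sets are disjoint, and $|U|\ge\beta b$. Each member of $U$ is dirty on the day after his first rejection, which is no later than day $u+1$. Each member of $V$ is red, and accepts, on all of the days $\sigma,\dots,u+1$. By (F), no member of $V$ watches a member of $U$. So (E) gives $|V|<\beta b$, and
$$|D_{u+1}\setminus D_{u-1}|\ge(0.7-3\beta)b\ge b/5.$$
One of the days $u$ and $u+1$ is therefore busy. This proves (8).

Now suppose $v$ is finite and condition on $\mathcal F_v$. By (7), day $v+1$ is pale except with probability $\rho$. The average blunder weight of the painters' newly drawn hats lies in $[0,1]$ and has mean at least $1/3$. So it is at least $1/6$ with probability at least $1/5$, and in that case day $v+1$ is black.

Let $\pi$ be the largest value of the probability in the lemma, over all pale states and sets of rejecting players. The event in the lemma requires one of three things: a red day in $[t,v]$; a day $v+1$ that is not pale; or a day $v+1$ that is pale but not black, followed by a red day before the next black day. Hence $\pi\le\rho+\rho+\frac45\pi$. □

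### 3.5 Counting the openings of the stations

Station $k$ is *closed* if both of its hats give go weight at most $10M\tau$. Otherwise it is *open*. We regard station $0$ as always open.

For $1\le k\le L+1$, say that $k$ is *called* on a given day if station $k-1$ is open and the day is pale (for odd $k$) or red (for even $k$). By Lemma 1,
$$L+1\text{ is called on every equilibrium day.}\tag{9}$$

A closed station need not be asleep, and its members may still reject when the penalty for going is large. The next lemma limits this possibility.

**Lemma 5.** *Let $1\le k\le L$.*

1. *On a black day, a member of station $k$ rejects if his weight on go exceeds $10M\tau$.*
2. *If station $k$ is closed and $k$ is not called, its sleeping members accept.*
3. *If, in addition to the hypotheses of part 2, the day is not pale, both members accept.*

**Proof.** Suppose a member gives go weight $y$, and let $g$ be his expected raw payoff from going. If $g\le0$, his regret is $y|g|/(400M)$.

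On a black day $EB\ge1/61$, so $g\le4-6000/61<-94$. If $y>10M\tau$, the regret exceeds $2\tau$. This proves part 1.

If the station is closed, the runner has $g<0$, and the guard has
$$g\le2\delta-EX_k-10(1-EZ_{k-1}).$$
Suppose the guard has $g>0$. Then $EZ_{k-1}>1/2$, so station $k-1$ is open. Also $EX_k<2\delta$, so the average mismatch computed from the painters' hats is below $3\delta$. For even $k$, the fraction of painters who are not red is then at most $3\delta/\zeta\le\beta$. For odd $k$, fewer than half of the painters are red. In both cases $k$ is called.

Under the hypotheses of part 2, therefore, both members have $-M\le g\le0$. A sleeping member has regret at most $\tau/400$ and accepts.

If the day is also not pale, then $EB\le5\beta+\zeta+\lambda\le6\beta$. By (2) and (3), $|g|\le17$. Both regrets are at most $17\tau/40<\tau/2$, which proves part 3. □

Suppose that day 1 is pale, and fix a horizon $K\ge1$. Divide time into *epochs*. The first begins on day 1, and each later black day begins a new one. A station is *active* on a day if it is open or one of its members rejects. Let $A_k$ be the number of epochs containing a day $t\le K$ on which station $k$ is active. Let $C_k$ be the number containing a day $t\le K$ on which $k$ is called.

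**Lemma 6.**

1. *$C_1\le K$, and $C_k\le A_{k-1}$ for odd $k\ge3$.*
2. *$EC_k\le10\rho\,EA_{k-1}$ for even $k\le L+1$.*
3. *$EA_k\le5p^{-2}(1+EC_k)$ for $1\le k\le L$.*

**Proof.** Part 1 follows from the definitions.

*Part 2.* Suppose an even $k$ is called on day $t\le K$. Then day $t$ is red. Let $t'$ be the last pale day before $t$. Since black days are pale, $t'$ and $t$ lie in the same epoch.

Station $k-1$ must be active on day $t'$. Otherwise it would be closed on day $t'+1$. The odd index $k-1$ is called only on pale days, so part 3 of Lemma 5 would keep the station closed through day $t$. But it is open on day $t$.

Let $\sigma_e$ be the first pale day of epoch $e$, no later than $K$, on which station $k-1$ is active. Put $\sigma_e=\infty$ if there is none. This is a stopping time. We have shown that epoch $e$ contributes to $C_k$ only if $\sigma_e$ is finite and a red day follows it before the next black day. By Lemma 4,
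$$EC_k\le10\rho\sum_eP(\sigma_e<\infty)\le10\rho\,EA_{k-1}.$$

*Part 3.* For a black day $\psi$, let $S(\psi)$ be the event that the next unused hats of both members of station $k$ are asleep. If $\psi$ is a stopping time, then $P(S(\psi)\mid\mathcal F_\psi)\ge p^2$.

Suppose $S(\psi)$ occurs and $k$ is not called during $[\psi,t]$. We claim that the station is active on at most three days of this interval. By part 1 of Lemma 5, on day $\psi+1$ each member holds either his old hat, with go weight at most $10M\tau$, or his next hat, which is asleep. By part 2 of that lemma and induction, this remains so through day $t$, and a member who has drawn once does not reject again. So the station is active only on day $\psi$ and on at most one further day for each member. This proves the claim.

Let $\psi_1$ be the first black day. Let $\psi_{i+1}$ be the first black day such that the station has been active in four different epochs during $[\psi_i,\psi_{i+1})$. These are stopping times, possibly infinite. Let $I$ be the number of them that are at most $K$. Then $A_k\le1+4I$.

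If $\psi_{i+1}\le K$ and $S(\psi_i)$ occurs, the claim shows that $k$ is called during $[\psi_i,\psi_{i+1})$. These intervals are disjoint unions of epochs. Allowing for the last, unfinished interval, we get
$$\sum_i\mathbf 1\{\psi_i\le K\}\,\mathbf 1_{S(\psi_i)}\le C_k+1.$$
Taking expectations gives $p^2EI\le1+EC_k$, and part 3 follows. □

**Lemma 7.** *Put $\theta=500\rho/p^4$ and suppose $\theta\le1/2$. If the true process starts in a pale state, the probability that one of the first $K$ days is an equilibrium day is at most*
$$2\theta+K(\theta^J+\eta).$$

**Proof.** Write $a=5p^{-2}$, so that $\theta=20\rho a^2$. In the corrected process, Lemma 6 gives $EC_2\le10\rho a(1+K)\le\theta K$. For even $k\ge4$ it gives
$$EC_k\le10\rho a\bigl(1+a(1+EC_{k-2})\bigr)\le\theta(1+EC_{k-2}).$$
Hence $EC_{2J}\le2\theta+\theta^JK$. Since $2J=L+1$, statement (9) shows that an equilibrium day forces $C_{2J}\ge1$. Passing to the true process adds at most $K\eta$. □

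### 3.6 Proof of Theorem 1

For small $\epsilon_0$ we have $2^{1/\beta}q\le\zeta^{(m-2)/2}\le\zeta^{m/6}$. Since $b\ge n/2$, equation (7) gives $\rho\le\epsilon^{\beta mn/96}$. By (1), for large $n$,
$$\theta=8000\rho/\tau^4\le\epsilon^{\beta mn/100}.$$
For large $n$ we also have $J\ge n/10$, and so
$$\rho\le2\theta\le\epsilon^2,\qquad\theta^J\le T^{-1000},\qquad T\ge1/\epsilon.\tag{10}$$
Day 1 is pale except with probability $\rho$. Note that $s\ge s^*$ is equivalent to $e^\nu\ge T$.

**Case 1: $s\ge s^*$.** Here $\eta\le T^{-2000}$. By Lemma 7 and (10), the probability of an equilibrium day up to time $T$ is at most
$$\rho+2\theta+T\,(T^{-1000}+T^{-2000})\le\epsilon .$$

**Case 2: $s\le s^*$.** We first show that pale days recur, whatever the state. By Lemma 3 and (H1), with probability at least $\frac12e^{-130\nu}$ a gambler rejects today and is dirty tomorrow. If tomorrow is not pale, more than $(1-5\beta)b$ painters are red. By (F) and (6), all of them reject, except with probability $\eta$. The day after is then pale, except with probability $\rho$.

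So any three consecutive days include a pale one with probability at least $e^{-131\nu}$, given the past. Let $W=\lceil e^{140\nu}\rceil$. Any $W$ consecutive days include a pale one, except with probability
$$(1-e^{-131\nu})^{\lfloor W/3\rfloor}\le\epsilon^2 .$$

Fix any day $t$, and consider the days from $\max\{1,t-W+1\}$ to $t$. Except with probability $\epsilon^2$, one of them is pale. (When $t<W$, use day 1.) Apply Lemma 7 from the first such day, using the strong Markov property. Day $t$ is an equilibrium day with probability at most
$$\epsilon^2+2\theta+W\theta^J+W\eta .$$
Since $e^\nu\le T$, we have $W\theta^J\le2T^{-860}\le\epsilon^2$. By (1) and (6), $W\eta\le2e^{-1860\nu}\le\epsilon^2$. The total is at most $4\epsilon^2\le\epsilon$. □

## 4 A matching upper bound

To calibrate Theorem 1, we bound the time until the first equilibrium day in an arbitrary game. The bound concerns first passage only.

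**Theorem 2.** *Consider any game with $n$ players, $m\ge2$ actions each and payoffs in $[0,1]$. Let $0<\epsilon\le1$, and suppose*
$$\tau\le\epsilon/5,\qquad0<\lambda\le\tau/(4n),\qquad h\ge2mn/\tau,\qquad\nu\ge100\log(mn/\tau).$$
*From every state, the expected number of days before the first equilibrium day is at most $n2^nH^{n^2}$.*

**Proof.** We use a fixed point argument to find a short route to equilibrium. Holding the moving players at a common level of regret is an idea from simplicial algorithms (van der Laan and Talman, 1982).

Write $R_i(x)=\max_ju_i(j,x_{-i})-u_i(x)$, which is affine in $x_i$. Let $f_i(x_{-i})$ be a continuous reply whose regret is always at most $3\tau$, such as a logit reply with little noise. Let $v$ be the current state.

Given mixed profiles $w^0,\dots,w^n$, define two sequences of strategies for each player $i$. The first runs backward. Put $y_i^n=f_i(w^n_{-i})$. For $l<n$, let $y_i^l$ be the first point on the segment from $y_i^{l+1}$ to $f_i(w^l_{-i})$ whose regret against $w^l_{-i}$ is at most $4\tau$. Either $y_i^l=y_i^{l+1}$, or this regret is exactly $4\tau$. The point $y_i^l$ varies continuously with the $w$'s, because regret is affine along the segment and is at most $3\tau$ at its far end.

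The second sequence runs forward. Let $\phi$ be a continuous function into $[0,1]$ that equals $0$ on $[0,3\tau]$ and $1$ on $[4\tau,\infty)$. Put
$$x_i^0=v_i,\qquad x_i^{l+1}=x_i^l+\phi\bigl(R_i(x_i^l,w_{-i}^l)\bigr)\,(y_i^{l+1}-x_i^l).$$
By Brouwer's theorem we can choose the $w$'s so that $x^l=w^l$ for every $l$.

Along this path, player $i$ moves at step $l$ only if $R_i(x^l)>3\tau$. If $R_i(x^l)>4\tau$ with $l<n$, then $x_i^{l+1}=y_i^{l+1}$. Once his two sequences agree, they continue to agree, since $y_i$ changes only at steps where its regret is $4\tau$. From then on his regret is at most $4\tau$. So each player has regret above $4\tau$ at no more than one of the $n+1$ profiles. Some $x^k$ with $k\le n$ is therefore a $4\tau$-equilibrium.

Round all strategies to hats by a fixed rule that leaves hats unchanged and moves each strategy by at most $m/(2h)\le\tau/(4n)$ in total variation. Rounding and experimentation together change any regret by at most
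$$2n\bigl(\tau/(4n)+\lambda\bigr)\le\tau.$$
On the rounded path, every player who must move has $r_i\ge2\tau$, and the behavior in state $k$ is a $5\tau$-equilibrium.

By Lemma 2 with $w=1$, all players who must move at a given step reject with probability at least $1/2$. All rejecting players then draw their prescribed hats with probability at least $H^{-n}$. So from every state an equilibrium day occurs within $n$ steps with probability at least $2^{-n}H^{-n^2}$. □

**Corollary 2.** *Let $n\ge n_0$, $m\ge3$ and $\epsilon\le\min\{\epsilon_0,1/n\}$. Take $\tau=\epsilon/5$, $\lambda=\tau/(4n)$, $h=\lceil2mn/\tau\rceil$ and $s\ge s^*$. From a uniformly random state, the worst case over games of the expected time to the first equilibrium day is*
$$(1/\epsilon)^{\Theta(mn^2)}=(H^n)^{\Theta(n)}\ \text{days}.$$

**Proof.** For large $n_0$ these parameters satisfy the hypotheses of both theorems, and $H=(1/\epsilon)^{\Theta(m)}$. □

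For comparison, the process has only $H^n$ states, and at least one of them yields an equilibrium day. Players who ignored their payoffs and drew new hats every day would reach such a state within $H^n$ days on average.

## 5 Other search distributions

Foster and Young suggest, in their Remark 3, that a better search might shorten the waiting time. Reweighting the hats in advance does not remove the quadratic exponent, at least when there are enough actions and no hat is extremely unlikely.

**Theorem 3.** *There is an absolute constant $m_0$ such that the following holds for $m\ge m_0$, $n\ge n_0$ and $\epsilon\le\epsilon_0$. Suppose each player draws all his hats, including the first, independently from a fixed distribution of his own that gives every hat probability at least $2^{-cn}$. Suppose also that $0<\lambda\le\tau\le\epsilon$ and $\nu\ge\max\{n^2,100\log(mn/\tau)\}$. Then in some game, with probability at least $1/2$, no day $t\le2^{cn^2}$ is an equilibrium day.*

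**Proof.** Use the game $G$. For each painter, let red and white be the two actions of least expected weight under his distribution. Their expected total weight is at most $2/m$. So (H2) holds, and Markov's inequality gives (H1) for the painters with $q=3/m$. Fact (H3) holds with $p=2^{-cn}$, since some hat gives go no weight.

The proofs of Lemmas 4–7 use nothing else about the distributions. They use the lower bounds on $h$ and $\tau$ in (1) only through these facts.

For large $m_0$, equation (7) gives $\rho\le4^{-b}\le2^{-n}$. For large $n$, it follows that $\theta\le2^{-n/2}$ and $\theta^J\le2^{-n^2/20}$. Day 1 is pale except with probability $\rho$. By Lemma 7, the probability of an equilibrium day up to time $2^{cn^2}$ is at most
$$\rho+2\theta+2^{cn^2}\bigl(2^{-n^2/20}+e^{-2000n^2}\bigr)\le1/2.\qquad\square$$
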